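# Accelerated Bregman projection algorithms for the split feasibility problem: weak convergence and sharp momentum thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Zhao proved weak convergence of a Bregman projection algorithm for consistent split feasibility problems in Hilbert spaces. Their kernel is $\sigma$-strongly convex with a weakly sequentially continuous gradient, and their stepsizes stay below $2\sigma/\|A\|^2$. Under the same assumptions on the kernel and the problem, we prove a weak convergence theorem for the Auslender–Teboulle scheme that contains theirs and also covers accelerated parameters. Take weights $a/(n+a-1)$ and stepsizes $\rho\sigma n/(a\|A\|^2)$, with $a\ge1$ and $0<\rho<1$. If $a>1$, the iterates converge weakly to a solution and the residual is $o(1/n)$. A self-adaptive version does not need $\|A\|$. If $a>2$, consistency can be replaced by the existence of a least-squares solution, and the iterates converge weakly to such a point. Infinite-dimensional counterexamples show that both thresholds are sharp. In particular, the recent theorem on convergence of the iterates of Nesterov's method at $a=2$ does not extend to general Bregman distances.

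**Keywords.** Accelerated mirror descent; Bregman projection; Self-adaptive stepsize; Split feasibility problem; Weak convergence.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a nonzero bounded linear operator, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1.1}$$

It is called consistent if $\Gamma\ne\emptyset$. Its solutions are the zeros in $C$ of the convex function

$$h(x)=\tfrac12\operatorname{dist}(Ax,Q)^2,\qquad \nabla h(x)=A^*(I-P_Q)Ax.$$

Byrne's CQ algorithm [2] is the projected gradient method for $h$. López et al. [3] gave stepsizes for it that do not involve $\|A\|$.

Hao and Zhao [4] replaced the metric projection by the Bregman projection of a kernel $f$:

$$x_{n+1}=\Pi_C^f(\nabla f)^{-1}\big(\nabla f(x_n)-\lambda_n\nabla h(x_n)\big). \tag{1.2}$$

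Suppose that $f$ is $\sigma$-strongly convex, $\nabla f$ is sequentially weak-to-weak continuous, and $\Gamma\neq\emptyset$. Their main result [4, Theorem 3.1] states that (1.2) converges weakly to a point of $\Gamma$ if

$$0<\liminf_n\lambda_n\le\limsup_n\lambda_n<2\sigma/\|A\|^2. \tag{1.3}$$

It gives no rate. A general weak convergence theory for Bregman forward-backward steps without momentum is due to Bùi and Combettes [5].

Following Nesterov [6], Auslender and Teboulle [7] accelerated iterations such as (1.2) by two averaging steps (see also Tseng [8]):

$$\begin{cases} y_n=(1-\theta_n)x_n+\theta_nz_n,\\ z_{n+1}=\Pi_C^f(\nabla f)^{-1}\big(\nabla f(z_n)-\lambda_n\nabla h(y_n)\big),\\ x_{n+1}=(1-\theta_n)x_n+\theta_nz_{n+1}.\end{cases} \tag{1.4}$$

The choice $\theta_n\equiv1$ gives (1.2). A typical accelerated choice is

$$\theta_n=\frac a{n+a-1},\qquad \lambda_n=\frac{\rho\sigma n}{a\|A\|^2},\qquad a\ge1,\quad 0<\rho\le1. \tag{1.5}$$

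For $a\ge2$, the analysis of [7, 8] gives $h(x_n)-\min_Ch=O(n^{-2})$. It does not give convergence of the iterates. For recent complexity results on accelerated Bregman methods, see [9, 10].

For the Euclidean kernel and $C=H_1$, (1.4) is Nesterov's method, and more is known. In the regime $a>2$, Chambolle and Dossal [11] proved weak convergence, and Attouch and Peypouquet [12] proved the rate $o(n^{-2})$. Convergence in the critical regime $a=2$ was established in 2025 by Jang and Ryu [13] and by Boţ, Fadili and Nguyen [14]. It is also known that flatness of the objective permits less damping [15, 16].

The argument for the critical regime relies on the linearity of $\nabla f$. In general it shows only that $\langle\nabla f(z_n),p-q\rangle$ converges for all solutions $p,q$. When $\nabla f$ is nonlinear, this does not pass to the averages $x_n$. We know of no earlier theorem on convergence of the iterates (1.4)–(1.5) for general kernels under the hypotheses of [4].

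We prove such a theorem under a parameter condition that reduces to (1.3) when $\theta_n\equiv1$. For the family (1.5) with $\rho<1$, and the kernels of [4], we obtain the following exact ranges.

| Class of problems | Weak convergence for all kernels, problems and starting points | Rate in that range |
|---|---|---|
| $\Gamma\ne\emptyset$ | if and only if $a>1$ | $\operatorname{dist}(Ax_n,Q)=o(n^{-1})$ |
| $\operatorname{argmin}_Ch\ne\emptyset$ | if and only if $a>2$ | $h(x_n)-\min_Ch=o(n^{-2})$ |

Section 2 collects the tools. Section 3 contains the main theorem, and Section 4 gives a self-adaptive version. Section 5 treats problems that may be inconsistent. Section 6 constructs the counterexamples.

## 2. Preliminaries

Let $f:H_1\to\mathbb R$ be differentiable, and put $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Throughout, $f$ is $\sigma$-strongly convex for some $\sigma>0$, that is,

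$$D_f(x,y)\ge\tfrac\sigma2\|x-y\|^2. \tag{2.1}$$

Then $\nabla f$ is bijective, and $D_f(\cdot,x)$ has a unique minimizer $\Pi_C^f(x)$ on $C$. Convexity in the first argument gives

$$D_f((1-\theta)x+\theta z,z)\le(1-\theta)D_f(x,z),\qquad 0\le\theta\le1. \tag{2.2}$$

Since $h(y+d)\le\frac12\|Ay+Ad-P_QAy\|^2$, we have

$$h(y+d)\le h(y)+\langle\nabla h(y),d\rangle+\tfrac12\|Ad\|^2. \tag{2.3}$$

For $p\in\Gamma$, the inequality $\langle Ay-P_QAy,Ap-P_QAy\rangle\le0$ yields

$$\langle\nabla h(y),y-p\rangle\ge2h(y). \tag{2.4}$$

We use two standard lemmas. The first is the three-point inequality; see [17].

**Lemma 2.1.** *If $z^+=\Pi_C^f(\nabla f)^{-1}(\nabla f(z)-\lambda g)$, then for all $q\in C$,*
$$\lambda\langle g,z^+-q\rangle\le D_f(q,z)-D_f(q,z^+)-D_f(z^+,z).$$

*Proof.* The right side equals $\langle\nabla f(z^+)-\nabla f(z),q-z^+\rangle$. The inequality is therefore the optimality condition for $z^+$. □

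**Lemma 2.2.** *Let $\nabla f$ be sequentially weak-to-weak continuous, and let $\emptyset\ne\Omega\subseteq H_1$. Suppose that $D_f(p,z_n)$ converges for each $p\in\Omega$ and that every weak cluster point of $\{z_n\}$ lies in $\Omega$. Then $\{z_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* The sequence is bounded by (2.1). Let $p,q$ be weak cluster points. Since $D_f(p,z_n)-D_f(q,z_n)$ converges, so does $\langle\nabla f(z_n),p-q\rangle$. Passing to the two subsequences gives $\langle\nabla f(p)-\nabla f(q),p-q\rangle=0$. Hence $p=q$. □

## 3. The Accelerated Bregman Projection Algorithm

The first two conditions are those of [4].

**Condition 3.1.** The kernel $f:H_1\to\mathbb R$ is differentiable and $\sigma$-strongly convex, and $\nabla f$ is sequentially weak-to-weak continuous.

**Condition 3.2.** The set $\Gamma$ is nonempty.

**Algorithm 3.1.** Choose $x_1,z_1\in C$. For $n\ge1$, take $\theta_n\in(0,1]$ and $\lambda_n>0$, and compute $y_n,z_{n+1},x_{n+1}$ by (1.4).

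All iterates lie in $C$. Since $Ay_n$ and $Ax_{n+1}$ are obtained by averaging, an iteration uses each of $A$, $A^*$, $P_Q$ and $\Pi_C^f$ once, just as (1.2) does.

Write $g_n=\nabla h(y_n)$ and $\Delta_n=z_{n+1}-z_n$. Let $L>0$ be any constant such that

$$\|g_n\|^2\le2Lh(y_n),\qquad \|A\Delta_n\|^2\le L\|\Delta_n\|^2\qquad(n\ge1). \tag{3.1}$$

The value $L=\|A\|^2$ always works, and we use it except in Section 4. Define

$$S_n=\frac{\lambda_n}{\theta_n},\qquad s_n=S_n-\lambda_n,\qquad \beta_n=\frac{s_{n+1}}{S_n},\qquad \gamma_n=\frac{L\theta_n\lambda_n}{\sigma}.$$

**Condition 3.3.** We have $\liminf_n\lambda_n>0$, and there is $\varepsilon\in(0,1)$ such that, for all large $n$,

$$\beta_n\gamma_n\le1,\qquad (1-\beta_n)(\gamma_n-1)\le(1-\varepsilon)\theta_n(1-\beta_n\gamma_n). \tag{3.2}$$

Replacing $(f,A,Q,\lambda_n)$ by $(f/\sigma,A/\sqrt L,Q/\sqrt L,L\lambda_n/\sigma)$ changes neither the iterates nor $\beta_n,\gamma_n$. In the convergence proofs we may therefore assume $\sigma=L=1$.

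**Lemma 3.1.** *Let $\sigma=L=1$. Then*

$$\langle g_n,\Delta_n\rangle\le0,\qquad\|\Delta_n\|^2\le2\lambda_n^2h(y_n). \tag{3.3}$$

*Moreover, for all $q\in C$ and $\beta\ge0$,*

$$\begin{aligned}D_f(q,z_{n+1})+\beta S_nh(x_{n+1})\le{}&D_f(q,z_n)+s_nh(x_n)+\lambda_n\langle g_n,q-y_n\rangle+(\beta S_n-s_n)h(y_n)\\&-(1-\beta)\lambda_n\langle g_n,\Delta_n\rangle-\tfrac12(1-\beta\gamma_n)\|\Delta_n\|^2.\end{aligned} \tag{3.4}$$

*Proof.* Lemma 2.1 with $q=z_n$ gives $\|\Delta_n\|^2\le-\lambda_n\langle g_n,\Delta_n\rangle$. Together with (3.1), this proves (3.3). For general $q$, the same lemma gives

$$D_f(q,z_{n+1})\le D_f(q,z_n)-\tfrac12\|\Delta_n\|^2-\lambda_n\langle g_n,\Delta_n\rangle+\lambda_n\langle g_n,q-y_n\rangle+\lambda_n\langle g_n,y_n-z_n\rangle.$$

Since $\lambda_n(y_n-z_n)=s_n(x_n-y_n)$, the last term is at most $s_n(h(x_n)-h(y_n))$. Also $x_{n+1}=y_n+\theta_n\Delta_n$, so (2.3) and (3.1) give

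$$h(x_{n+1})\le h(y_n)+\theta_n\langle g_n,\Delta_n\rangle+\tfrac12\theta_n^2\|\Delta_n\|^2. \tag{3.5}$$

Adding $\beta S_n$ times (3.5) proves (3.4). □

**Theorem 3.1.** *Under Conditions 3.1–3.3, the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ of Algorithm 3.1 converge weakly to the same point of $\Gamma$. Furthermore,*

$$\sum_n\lambda_nh(y_n)<\infty,\qquad s_nh(x_n)\to0,\qquad D_f(x_n,z_n)\to0.$$

*Proof.* Assume $\sigma=L=1$, and consider only indices for which (3.2) holds. We begin with two consequences of Condition 3.3.

If $\gamma_n>1$, then $\beta_n<1$ and $1-\beta_n\gamma_n\le1-\beta_n$, so (3.2) gives $\gamma_n-1\le\theta_n$. Since (3.2) is symmetric in $\beta_n$ and $\gamma_n$, we conclude that

$$\beta_n,\gamma_n\le1+\theta_n\le2. \tag{3.6}$$

In particular, $(1-\theta_{n+1})S_{n+1}=\beta_nS_n\le(1+\theta_n)S_n$. If $\sum\theta_n$ were finite, then $\{S_n\}$ would be bounded and $\lambda_n=\theta_nS_n$ would tend to zero. Hence $\sum\theta_n=\infty$.

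First, fix $p\in\Gamma$ and put $E_n=D_f(p,z_n)+s_nh(x_n)$. We show that

$$E_{n+1}\le E_n-\varepsilon\lambda_nh(y_n). \tag{3.7}$$

Apply (3.4) with $q=p$ and $\beta=\beta_n$. If $\beta_n\gamma_n=1$, then (3.2) forces $\beta_n=\gamma_n=1$, and (3.7) follows from (2.4). Otherwise, Young's inequality and (3.1) bound the sum of the last two terms of (3.4) by

$$\frac{(1-\beta_n)^2\lambda_n^2}{1-\beta_n\gamma_n}h(y_n).$$

Using (2.4) and $\lambda_n^2=\gamma_nS_n$, we obtain

$$\begin{aligned}E_{n+1}-E_n&\le\Big[-\lambda_n-(1-\beta_n)S_n+\frac{(1-\beta_n)^2\gamma_nS_n}{1-\beta_n\gamma_n}\Big]h(y_n)\\&=\Big[-\lambda_n+S_n\frac{(1-\beta_n)(\gamma_n-1)}{1-\beta_n\gamma_n}\Big]h(y_n).\end{aligned}$$

Now (3.2) gives (3.7). Thus $\{E_n\}$ converges and $\sum\lambda_nh(y_n)<\infty$.

Next, we show that

$$W_n=D_f(x_n,z_n)+s_nh(x_n)$$

tends to zero. Apply (3.4) with $\beta=1$ and the moving point $q=x_n$:

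$$D_f(x_n,z_{n+1})+S_nh(x_{n+1})\le W_n+\lambda_nh(y_n)+\lambda_n\langle g_n,x_n-y_n\rangle+\tfrac12(\gamma_n-1)\|\Delta_n\|^2.$$

By (3.3) and (3.6), the last term is at most $\theta_n\lambda_n^2h(y_n)\le2\lambda_nh(y_n)$. Since $\langle g_n,\Delta_n\rangle\le0$, we also have

$$\begin{aligned}\lambda_n\langle g_n,x_n-y_n\rangle&=\gamma_n\langle g_n,x_n-z_n\rangle\le\gamma_n\langle g_n,x_n-z_{n+1}\rangle\\&\le\tfrac{\theta_n}4\|x_n-z_{n+1}\|^2+\gamma_n\lambda_n\|g_n\|^2\\&\le\tfrac{\theta_n}2D_f(x_n,z_{n+1})+4\lambda_nh(y_n).\end{aligned}$$

Consequently,

$$(1-\tfrac{\theta_n}2)D_f(x_n,z_{n+1})+S_nh(x_{n+1})\le W_n+7\lambda_nh(y_n). \tag{3.8}$$

From (2.2) and (3.6),

$$(1+\tfrac{\theta_n}2)D_f(x_{n+1},z_{n+1})\le(1-\tfrac{\theta_n}2)D_f(x_n,z_{n+1}),\qquad(1+\tfrac{\theta_n}2)s_{n+1}\le S_n+2\lambda_n.$$

From (3.3) and (3.5), $h(x_{n+1})\le(1+\gamma_n^2)h(y_n)\le5h(y_n)$. Combining these estimates with (3.8) gives

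$$(1+\tfrac{\theta_n}2)W_{n+1}\le W_n+17\lambda_nh(y_n).$$

The last term is summable. Hence $\{W_n\}$ converges and $\sum\theta_nW_{n+1}<\infty$. Since $\sum\theta_n=\infty$, the limit is zero.

Finally, $W_n\to0$ implies that $\|x_n-z_n\|\to0$, that $\|y_n-z_n\|\to0$, and that $D_f(p,z_n)=E_n-s_nh(x_n)$ converges for each $p\in\Gamma$. Also $h(y_n)\to0$, because $\liminf\lambda_n>0$. The function $h$ is weakly lower semicontinuous and $C$ is weakly closed, so every weak cluster point of $\{z_n\}$ lies in $\Gamma$. Lemma 2.2 finishes the proof. □

**Remark 3.1.** If $\theta_n\equiv1$, then $\beta_n=0$ and Condition 3.3 is exactly (1.3). A sequence generated by (1.2) lies in $C$ after one step. Thus [4, Theorem 3.1] is a special case of Theorem 3.1.

**Corollary 3.1.** *Assume Conditions 3.1 and 3.2. Use the parameters (1.5), with either $a>1$ and $\rho<1$, or $a\ge2$ and $\rho\le1$. Then the three sequences of Algorithm 3.1 converge weakly to the same point of $\Gamma$, and*

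$$\operatorname{dist}(Ax_n,Q)=o(1/n).$$

*Proof.* Direct computation gives

$$s_n=\frac{\rho\sigma n(n-1)}{a^2\|A\|^2},\qquad\beta_n=1+\frac{2-a}a\theta_n,\qquad\gamma_n=\frac{\rho n}{n+a-1}. \tag{3.9}$$

If $a\ge2$, then $\beta_n,\gamma_n\le1$ and (3.2) holds. If $a>1$ and $\rho<1$, then $\beta_n\gamma_n\to\rho<1$ and

$$\frac{(1-\beta_n)(\gamma_n-1)}{\theta_n(1-\beta_n\gamma_n)}\to\frac{2-a}a<1.$$

Theorem 3.1 applies in both cases. □

**Remark 3.2.** The energy $E_n$ is the usual one for (1.4); see [7, 8]. The quantity $W_n$ is a discrete counterpart of the Bregman Hamiltonian of Wibisono, Wilson and Jordan [18]. In the Euclidean case, a second energy is used to obtain a little-$o$ rate in [12], and inequalities such as (2.4) are used to reduce damping in [15, 16]. The proof above needs neither symmetry of $D_f$ nor Lipschitz continuity of $\nabla f$.

## 4. Self-Adaptive Stepsize

The inequalities (3.1) involve only computed quantities, so $L$ can be estimated during the run. As in [4, Section 4], we use a monotone estimate. No line search is required.

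**Algorithm 4.1.** Choose $x_1,z_1\in C$, $a>1$, $\rho\in(0,1)$ and any $L_1>0$. For $n\ge1$, perform (1.4) with

$$\theta_n=\frac a{n+a-1},\qquad\lambda_n=\frac{\rho\sigma n}{aL_n}.$$

Then set

$$L_{n+1}=\max\Big\{L_n,\ \frac{\|g_n\|^2}{2h(y_n)},\ \frac{\|A\Delta_n\|^2}{\|\Delta_n\|^2}\Big\},$$

where $0/0$ is read as $0$.

**Theorem 4.1.** *Under Conditions 3.1 and 3.2, the three sequences of Algorithm 4.1 converge weakly to the same point of $\Gamma$, and $\operatorname{dist}(Ax_n,Q)=o(1/n)$.*

*Proof.* The sequence $\{L_n\}$ is nondecreasing and bounded by $\max\{L_1,\|A\|^2\}$. Its limit $L$ satisfies (3.1). For this $L$ we have $\gamma_n\to\rho$ and

$$\beta_n=\frac{L_n}{L_{n+1}}\Big(1+\frac{2-a}a\theta_n\Big)\to1.$$

Hence $(\beta_n-1)/\theta_n\le(2-a)/a<1$, while $\beta_n\gamma_n\to\rho$ and $(1-\gamma_n)/(1-\beta_n\gamma_n)\to1$. Thus Condition 3.3 holds. Since $s_n/n^2$ has a positive limit, Theorem 3.1 gives the result. □

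## 5. Problems That May Be Inconsistent

We now weaken Condition 3.2.

**Condition 5.1.** The set $\Gamma_*=\operatorname{argmin}_Ch$ of least-squares solutions is nonempty.

**Theorem 5.1.** *Assume Conditions 3.1 and 5.1, and use (1.5) with $a>2$ and $0<\rho\le1$. Then the three sequences of Algorithm 3.1 converge weakly to the same point of $\Gamma_*$, and $h(x_n)-\min_Ch=o(n^{-2})$.*

*Proof.* Assume $\sigma=L=1$, and put $e=h-\min_Ch$. Lemma 3.1 does not use consistency. Taking $\beta=1$ in (3.4), and using convexity and $\gamma_n\le1$, we get

$$D_f(q,z_{n+1})+S_ne(x_{n+1})\le D_f(q,z_n)+s_ne(x_n)+\lambda_ne(q)\qquad(q\in C). \tag{5.1}$$

First, take $q=p\in\Gamma_*$. By (3.9), $S_n-s_{n+1}=(a-2)\lambda_n/a$. Therefore $D_f(p,z_n)+s_ne(x_n)$ converges and $\sum ne(x_n)<\infty$.

Next, put $W_n=D_f(x_n,z_n)+s_ne(x_n)$ and take $q=x_n$ in (5.1). By (2.2) and $s_{n+1}\le S_n$,

$$(1+\theta_n)W_{n+1}\le W_n+\lambda_n\big(e(x_n)+e(x_{n+1})\big).$$

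The last term is summable and $\sum\theta_n=\infty$, so $W_n\to0$. This proves the rate. The last paragraph of the proof of Theorem 3.1, applied to $e(x_n)$ and $\Gamma_*$, gives weak convergence. □

**Remark 5.1.** This proof applies to every convex function $h$ with an $L$-Lipschitz gradient and a minimizer on $C$, with $L$ in place of $\|A\|^2$.

## 6. Sharpness of the Momentum Thresholds

The next theorem shows that neither $a>1$ in Corollary 3.1 nor $a>2$ in Theorem 5.1 can be relaxed within the family (1.5).

**Theorem 6.1.** *There are a separable Hilbert space $H_1$ and a smooth kernel $f$ on it, satisfying Condition 3.1 with $\sigma=1/2$ and having a Lipschitz gradient, with the following property. For every $a\in[1,2]$ and $\rho\in(0,1]$, there are an SFP with $C=H_1$ and a starting point $x_1=z_1$ such that:*

1. *Condition 5.1 holds, and the SFP is consistent if $a=1$;*
2. *the sequence $\{x_n\}$ generated by (1.4)–(1.5) does not converge weakly.*

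We first prescribe a Euclidean trajectory on which $x_n$ converges, while $z_n$ oscillates in a fixed plane during sparse time intervals. We then fit an SFP to this trajectory by convex interpolation, in the spirit of [19]. A nonquadratic kernel turns the oscillation into a drift of $x_n$.

*Proof.* Put $\kappa=2/\rho$. Our operator will satisfy $\|A\|^2=1/\kappa$, so (1.5) reads $\lambda_n=n/a$. Put $K=0$ if $a=1$, and $K=1$ otherwise. In Steps 1–3 we work with the Euclidean recursion

$$y_n=(1-\theta_n)x_n+\theta_nz_n,\quad z_{n+1}=z_n-\lambda_ng_n,\quad x_{n+1}=(1-\theta_n)x_n+\theta_nz_{n+1}, \tag{6.1}$$

and write $w_n=y_n-\kappa g_n$.

**Step 1. The trajectory.** Choose a smooth real function $\zeta$ supported in $[-1,1]$ with $\|\zeta'\|_{L^2}=1$. In the two summands of $L^2(\mathbb R)\oplus\mathbb R^2$, consider the curves

$$\xi(t)=\zeta(\cdot-t),\qquad\eta(t)=(\cos t,\sin t).$$

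Let $N_1=10$ and $N_{j+1}=N_j^2$. Choose a smooth $\chi:\mathbb R\to[0,1/10]$ with compact support in $(1,4)$ and equal to $1/10$ on $[2,3]$. For real $\nu\ge1$, set

$$\alpha(\nu)=\sum_j\chi(\nu/N_j),\qquad t(\nu)=3\nu^{1/3},\qquad b(\nu)=(1+\nu^{-1/6})^{1/2},$$

$$x(\nu)=b(\nu)\nu^{-1/3}\big[\cos\alpha(\nu)\,\xi(t(\nu))+\sin\alpha(\nu)\,\eta(t(\nu))\big].$$

We have $t'=\nu^{-2/3}$, and the $k$th derivatives of $\alpha$ and $b$ are $O(\nu^{-k})$. Hence, for each fixed $k\ge0$,

$$x^{(k)}(\nu)=b\,\nu^{-(1+2k)/3}\big[\cos\alpha\,\xi^{(k)}(t)+\sin\alpha\,\eta^{(k)}(t)+O(\nu^{-1/3})\big]. \tag{6.2}$$

Put $x_n=x(n)$ and $z_1=x_1$. Then (6.1) determines all $z_n,y_n,g_n$. For $n\ge2$,

$$z_n=x_n+\frac{n-2}a(x_n-x_{n-1}), \tag{6.3}$$

and $g_n=g(n)$, $w_n=w(n)$, where

$$g(\nu)=-\frac{\nu+a-1}\nu\big(x(\nu+1)-x(\nu)\big)+\frac{\nu-2}\nu\big(x(\nu)-x(\nu-1)\big),$$

$$w(\nu)=x(\nu+1)+\Big(\frac\nu{\nu+a-1}-\kappa\Big)g(\nu).$$

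Taylor's formula and (6.2) give

$$\begin{aligned}g&=-x''-\tfrac{a+1}\nu x'+O(\nu^{-8/3}),&\qquad g'&=-x'''+O(\nu^{-8/3}),\\w&=x+O(\nu^{-1}),&w'&=x'+O(\nu^{-5/3}).\end{aligned} \tag{6.4}$$

Let $P=\|x'\|^2$. We have $\|\xi'\|^2=-\langle\xi'',\xi\rangle=1$ and $\langle\xi',\xi''\rangle=0$, and the same identities hold for $\eta$. Therefore

$$P=\nu^{-2}+\nu^{-13/6}+O(\nu^{-7/3}),\qquad P'=O(\nu^{-3}),$$

$$\langle g,w\rangle=P+O(\nu^{-7/3}),\qquad\langle g,w'\rangle=-\tfrac12P'-\tfrac{a+1}\nu P+O(\nu^{-10/3}).$$

Define $\varphi(\nu)=-\int_\nu^\infty\langle g(\mu),w'(\mu)\rangle\,d\mu$. Integration yields

$$\varphi=\frac a2P-\frac{a+1}{26}\nu^{-13/6}+O(\nu^{-7/3}).$$

In particular, for large $\nu$,

$$\varphi\sim\frac a2\nu^{-2},\qquad\varphi'=O(\nu^{-3}),\qquad\langle g,w\rangle\ge\frac2a\varphi+\frac1{13}\nu^{-13/6}. \tag{6.5}$$

**Step 2. Interpolation inequalities for large indices.** Write $\varphi_n=\varphi(n)$. We claim that there is $n_0$ such that, for all $m,n\ge n_0$, we have $\varphi_n>0$ and

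$$G(m,n):=\varphi_n-\varphi_m-\langle g_m,w_n-w_m\rangle\ge\big(\sqrt{\varphi_n+K}-\sqrt{\varphi_m+K}\big)^2. \tag{6.6}$$

Suppose first that $|t(m)-t(n)|\le4$. Then $d=(n-m)m^{-2/3}$ is bounded. Put $V=\cos\alpha(m)\,\xi+\sin\alpha(m)\,\eta$. The product $\langle V''(u),V'(v)\rangle$ depends only on $u-v$, so $-\langle V'''(u),V'(v)\rangle=\langle V''(u),V''(v)\rangle$. By (6.2) and (6.4), uniformly for these pairs,

$$\begin{aligned}G(m,n)&=\int_m^n\!\!\int_m^\nu\langle g'(\mu),w'(\nu)\rangle\,d\mu\,d\nu\\&=m^{-2}\int_0^d\!\!\int_0^v\big(\langle V''(u),V''(v)\rangle+o(1)\big)\,du\,dv\\&=m^{-2}\big(\tfrac12\|V'(d)-V'(0)\|^2+o(1)d^2\big).\end{aligned}$$

The ratio $\|\xi'(d)-\xi'(0)\|/|d|$ is bounded away from zero for bounded $d\ne0$, because $\zeta''\ne0$ and $\zeta'$ is not periodic. Hence $G(m,n)\ge cm^{-2}d^2$ for some $c>0$ and all large $m$. By (6.5), the right side of (6.6) is $O(m^{-8/3}d^2)$. This proves (6.6) in the first case.

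Suppose now that $|t(m)-t(n)|>4$. The $L^2$ components of $g_m$ and $w_n$ have disjoint supports. For large indices, the product of their planar components vanishes unless both $m$ and $n$ belong to $\bigcup_j[N_j,4N_j]$. In that case (6.2), (6.4) and $\alpha\le1/10$ give

$$\langle g_m,w_n\rangle\le\tfrac1{90}m^{-5/3}n^{-1/3}.$$

If $n\le4m$, this is at most $1/(30mn)$, which by (6.5) is at most $\min\{\varphi_n/2,\,2\sqrt{\varphi_m\varphi_n}\}$. If $n>4m$, then $n$ lies in a later interval than $m$. Thus $n\ge(m/4)^2$, and the bound is $O(m^{-7/3})=o(m^{-13/6})$. In all these cases, (6.5) yields

$$G(m,n)\ge\varphi_n+\Big(\frac2a-1\Big)\varphi_m+\frac1{26}m^{-13/6}-\min\Big\{\frac{\varphi_n}2,\,2\sqrt{\varphi_m\varphi_n}\Big\}.$$

For $a=1$, the right side is at least $(\sqrt{\varphi_n}-\sqrt{\varphi_m})^2$. For $1<a\le2$ and large indices, it is at least

$$\tfrac12\varphi_n+\tfrac1{26}m^{-13/6}\ge\varphi_n^2+\varphi_m^2\ge\big(\sqrt{\varphi_n+1}-\sqrt{\varphi_m+1}\big)^2.$$

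This proves (6.6).

**Step 3. An extra coordinate for the initial indices.** For $\omega>0$, let $\psi_0(w)=\omega(w_++w_+^2)$ on $\mathbb R$, where $w_+=\max\{w,0\}$. Run (6.1) in $\mathbb R$ from $\bar x_1=\bar z_1=1$, with $\bar g_n$ and $\bar w_n$ determined by

$$\bar y_n=\bar w_n+\kappa\bar g_n,\qquad\bar g_n=(\tfrac12\psi_0^2)'(\bar w_n).$$

Here $\bar w_n$ is a strictly increasing, sign-preserving function of $\bar y_n$. Moreover, $\bar g_n\ge c_0(\bar y_n)_+$ with $c_0=\omega^2/(1+\kappa\omega^2)$. Thus $\{\bar z_n\}$ is nonincreasing, $\bar z_n\le\bar y_n\le\bar x_n$, and

$$\bar y_{n+1}\le\bar x_{n+1}=\bar y_n-\theta_n\lambda_n\bar g_n.$$

There is a first index $N$ with $\bar y_N\le0$. Otherwise, $\bar z_{n+1}\le(1-c_0\lambda_n)\bar y_n<0$ for large $n$. Since $\sum\theta_n=\infty$, this would make $\bar x_n$, and hence $\bar y_n$, eventually negative.

As $0\le\bar g_n\le6\omega^2$, we have $N\to\infty$ when $\omega\to0$. Fix $\omega$ so that $N\ge n_0$. Then $\bar w_1>\dots>\bar w_{N-1}>0$. For $n\ge N$, we have $\bar w_n\le0$ and $\bar g_n=0$, and $\{\bar w_n\}$ converges. Since $\psi_0$ is strictly convex on $[0,\infty)$, there is $\delta>0$ such that

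$$\psi_0(\bar w_m)+\psi_0'(\bar w_m)(\bar w_n-\bar w_m)\le\psi_0(\bar w_n)-\delta\qquad(m<N,\ n\ne m). \tag{6.7}$$

Let $H_0=L^2(\mathbb R)\oplus\mathbb R^2\oplus\mathbb R$. For $\Lambda>0$, put $\hat x_n=(x_n,\Lambda\bar x_n)$, and define $\hat y_n,\hat z_n,\hat g_n,\hat w_n$ in the same way. These sequences satisfy (6.1). Set

$$\psi_n=\begin{cases}\Lambda\psi_0(\bar w_n),&1\le n<N,\\\sqrt{2(\varphi_n+K)},&n\ge N,\end{cases}\qquad\ell_m(w)=\psi_m+\frac{\langle\hat g_m,w-\hat w_m\rangle}{\psi_m}.$$

For large $\Lambda$, we have $\ell_m(\hat w_n)\le\psi_n$ for all $m,n$. Equality holds for $m=n$, and the other pairs fall into three cases.

- If $m,n\ge N$, the inequality is a rearrangement of (6.6).
- If $m\ge N>n$, then $\ell_m(\hat w_n)$ is bounded independently of $m$ and $\Lambda$, because $\|g_m\|/\psi_m=O(m^{-2/3})$. On the other hand, $\psi_n\to\infty$ as $\Lambda\to\infty$.
- If $m<N$ and $n\ne m$, then (6.7) gives $\ell_m(\hat w_n)\le\Lambda\psi_0(\bar w_n)-\Lambda\delta+O(1/\Lambda)$, uniformly in $n$.

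Fix such a $\Lambda$, and let $\psi=\max\{0,\sup_m\ell_m\}$. This is a Lipschitz convex function on $H_0$, with

$$\psi(\hat w_n)=\psi_n,\qquad\hat g_n/\psi_n\in\partial\psi(\hat w_n).$$

The sequence $\{\hat w_n\}$ converges in norm, and $\hat g_n/\psi_n\to0$. Its limit therefore minimizes $\psi$, and $\min\psi=\sqrt{2K}$.

**Step 4. The problem and the kernel.** Let $H_1=H_2=H_0\oplus\mathbb R$ and $C=H_1$. Define

$$A(u,v)=(u/\sqrt\kappa,0),\qquad Q=\{(w/\sqrt\kappa,r):w\in H_0,\ r\ge\psi(w)\}.$$

Then $\|A\|^2=1/\kappa$ and

$$h(u,v)=\min_w\Big\{\frac{\|u-w\|^2}{2\kappa}+\frac12\psi(w)^2\Big\}.$$

The minimum of $h$ is attained and equals $K$, which proves assertion 1. For $u=\hat y_n=\hat w_n+\kappa\hat g_n$, the inner minimizer is $\hat w_n$. Hence

$$\nabla h(\hat y_n,v)=(\hat g_n,0)\qquad(v\in\mathbb R). \tag{6.8}$$

For $u\in H_0$ with planar component $(u_1,u_2)$, put

$$k(u)=\tfrac1{10}(2-\cos u_1-\cos u_2),\qquad F(u,r)=\tfrac12\|u\|^2+\tfrac12r^2+k(u)\sin r.$$

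The Hessian of the last term acts on three coordinates and has absolute row sums at most $3/5$. Thus $\frac25I\preceq\nabla^2F\preceq\frac85I$. The convex conjugate $f=F^*$ is therefore smooth and $\frac12$-strongly convex, and $\nabla f=(\nabla F)^{-1}$ is Lipschitz. This gradient is the direct sum of a continuous map on $\mathbb R^3$ and an identity map. Hence Condition 3.1 holds.

Start Algorithm 3.1 with both initial points equal to $\nabla F(\hat z_1,0)$. Since $\nabla F(u,0)=(u,k(u))$, induction using (6.8) shows that its $z$-iterates are $(\hat z_n,k(\hat z_n))$. Its $x$-iterates are $(\hat x_n,v_n)$, where

$$v_{n+1}=(1-\theta_n)v_n+\theta_nk(\hat z_{n+1}),\qquad0\le v_n\le\tfrac25.$$

By (6.2) and (6.3), the planar component of $\hat z_n$ has norm $a^{-1}\sin(1/10)+o(1)$ for $2N_j\le n\le3N_j$. Thus $k(\hat z_n)\ge c_1>0$ on these intervals for large $j$. The product of the factors $1-\theta_n$ over such an interval tends to $(2/3)^a$. Hence

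$$\liminf_jv_{3N_j}\ge c_1/3.$$

For large $j$ and $4N_j\le n\le N_{j+1}$, we have $k(\hat z_n)=0$. The product of the factors $1-\theta_n$ over this interval tends to zero, so $v_{N_{j+1}}\to0$.

The last coordinate of the $x$-iterates therefore has no limit. This proves assertion 2. □

**Remark 6.1.** At $a=2$, the example has a convex objective with a Lipschitz gradient and a nonempty set of minimizers. Its kernel differs from $\frac12\|\cdot\|^2$ in only three coordinates. So the Euclidean convergence results [13, 14] have no analogue for general kernels in Hilbert space. The construction uses infinite dimension, and we do not know whether the same thresholds are sharp in $\mathbb R^d$.
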